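# A Learning-Rate Threshold for Spectrally Deconfounded Stump Boosting in a Discrete Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a least-squares linear base learner, a spectral loss and early stopping remove the bias caused by dense hidden confounding. We show that this guarantee does not carry over to trees. Our example has one four-valued confounder and $p$ covariates, each equal to the confounder plus independent centered Bernoulli($\eta$) noise, with $\eta$ small and $1/\eta=p^{o(1)}$. We study stump boosting with learning rate $\nu$, for transformations that suppress the leading principal component and leave the others asymptotically unchanged. Put $T=\log(1/(\nu\eta))$. If $T\ge C\sqrt{\log p}$, a sparse additive signal uncorrelated with the confounder is estimated with non-vanishing error for polynomially many iterations. With $n\ge p^5$ observations and a condition on the weights, this holds at every iteration. A lasso with the same loss is consistent. Conversely, if $\nu T^2$ is small, a data-driven stopping rule has error at most $C\exp(-c\log p/T^2)$ over the same sparse class. For fixed $\eta$ and the Trim transform with $n\ge p^5$, the critical learning rate is therefore $\exp(-\Theta(\sqrt{\log p}))$, and it is the smaller learning rates that fail.

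**Keywords:** boosting, confounding, decision stumps, learning rate, lower bounds

## 1 Introduction

A hidden variable that affects many covariates appears in the leading principal components of the design. Spectral deconfounding exploits this by downweighting those components in the loss (Ćevid et al., 2020). Nava, Bühlmann and Sigrist (2026), henceforth NBS, combine such a loss with gradient boosting. For the ordinary least squares (OLS) base learner, they prove that there is a range of stopping times at which the signal has been learned and the confounder has not. Their method uses trees, and they leave the theory for trees open.

Existing results make an extension plausible. Scheidegger et al. (2025) prove consistency of a group lasso with the spectral loss in sparse additive models. Ulmer et al. (2025) motivate deconfounded random forests by showing that the confounder asymptotically disappears from this loss. Without confounding, boosting is consistent in high dimensions (Bühlmann, 2006), and small steps are supported by both experience and theory (Friedman, 2001; Zhang and Yu, 2005). Tiomoko (2026) recently gave high-dimensional results on why small steps help randomized and greedy learners.

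The difficulty is that the spectral loss hardly distinguishes $f$ from $f$ plus a multiple of the confounder. A penalty chooses between these functions. Boosting makes the choice through its optimization path, which can differ from the lasso path (Hastie et al., 2007). The closest negative result we know is that of Vogt (2018), who constructs noiseless linear designs on which boosting misses a sparse coefficient vector that the lasso recovers. There the fitted values still converge to the truth. Here the fitted function itself is wrong, and the outcome depends on the learning rate.

We make two contributions, both for stumps in the model of Section 2.2 and under the conditions on the transformation in Section 3.

First, we construct a signal that satisfies the energy and separation assumptions of NBS and on which spectral boosting fails when $\nu\eta\le\exp(-C\sqrt{\log p})$. This covers a fixed noise distribution with small learning rates. It also covers every fixed learning rate with slowly vanishing noise.

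Second, we prove an upper bound, valid when $\nu\log^2(1/(\nu\eta))$ is small, which shows that the order $\sqrt{\log p}$ is sharp. To our knowledge, these are the first inconsistency and consistency results for a tree base learner in the algorithm of NBS.

**Organization of the paper.** Section 2 describes the algorithm and the model. Section 3 states and discusses the results, and Section 4 concludes. Appendix A contains the proofs, and Appendix B the sampling estimates.

**Notation.** We write $\langle u,v\rangle_n=u^\top v/n$, with norm $\|\cdot\|_n$, and identify a function with its vector of sample values. The singular values of a matrix are $d_1\ge d_2\ge\cdots$. The projector onto the empirically centered version of a vector $v$ is $P_v$. Limits are taken as $p\to\infty$, and $n,\nu,\eta$ may depend on $p$. Positive constants $c,C$ may change from line to line.

## 2 Background on spectral boosting

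### 2.1 The algorithm

Let $u_i$ be the left singular vectors of the column-centered design. For weights $w_i\in[0,1]$, put
$$W=I_n-\sum_i(1-w_i)u_iu_i^\top .$$
Three choices are standard:

- Principal component adjustment takes $w_1=0$ and all other weights equal to one.
- The Trim transform takes $w_i=\min(1,d_{\rm med}^2/d_i^2)$, where $d_{\rm med}$ is the median singular value (Ćevid et al., 2020).
- The LAVA transform takes $w_i=n\lambda_2/(n\lambda_2+d_i^2)$ (Chernozhukov et al., 2017).

We study Algorithm 1 of NBS with two-leaf trees. Start from $\hat f_0=0$. At iteration $m$, fit a stump to $W(Y-\hat f_m)$ by least squares, and add $\nu\in(0,1]$ times this stump to $\hat f_m$. Ties may be broken arbitrarily. Let $\lambda^{(m)}$ denote the empirical standard deviation of the fitted stump.

### 2.2 A discrete factor model

Let $Z$ be uniform on $\{0,1,2,3\}$, let $B_1,\dots,B_p$ be Bernoulli($\eta$), and let $e\sim\mathcal N(0,\sigma^2)$, all independent. We observe $n$ independent copies of
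$$X_j=H+E_j,\qquad Y=f_0(X)+\delta H+e,$$
where $H=Z-3/2$ and $E_j=B_j-\eta$. Throughout, $\sigma\ge0$ is fixed, $|\delta|\le1$, and
$$0<\eta\le\eta_0,\qquad \log(1/\eta)=o(\log p),$$
where $\eta_0$ is a sufficiently small absolute constant.

Each covariate admits four splits. For $k=1,\dots,4$, let $\phi_{kj}$ be $\mathbf 1\{Z+B_j\ge k\}$, standardized to mean zero and variance one. We call $k$ its *type*. Type 4 isolates a value of probability $\eta/4$. Our signals use the other three types:
$$\mathcal F_s=\Big\{\sum_{k\le3}\sum_{j\le p}\beta_{kj}\phi_{kj}:\ \|\beta\|_0\le s,\ \|\beta\|_1\le3\Big\}.$$

## 3 A Threshold for Deconfounding with Stump Base Learners

The results are governed by
$$T=\log\frac1{\nu\eta}.$$

**Assumption 1 (Accurate filtering).** For a fixed $\alpha\in(0,1/5]$, we have $n\ge p^{4\alpha}$ and, with probability tending to one, $\|W-(I_n-P_H)\|_2\le p^{-\alpha}$.

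Given $n\ge p^{4\alpha}$, this holds for principal component adjustment and for LAVA with $n\lambda_2=\sqrt{np(n+p)}$. It holds for Trim if in addition $p\ge n^2$ or $n\ge p^2$. In particular, $p\gg n$ is allowed.

**Assumption 2 (Large samples).** We have $n\ge p^5$. For a fixed $\gamma>0$, there is a deterministic sequence $w$ with
$$\frac{\max\{\tfrac45\eta(1-\eta),\gamma\}}p\le w\le p^{-1/4},\qquad w_1=w(1+o_p(1)),\qquad \max_{i\ge2}(1-w_i)=o_p(w).$$

Given $n\ge p^5$, this holds for Trim when $\eta$ is fixed, and for LAVA with $\lambda_2=p^{2/3}$. It implies Assumption 1 with $\alpha=1/5$. Appendix B verifies these claims.

In the following theorems, $c$ and $C$ depend at most on $\alpha,\sigma,\gamma$.

**Theorem 3.1 (Failure of stump boosting).** *Suppose that Assumption 1 holds and that $T\ge C\sqrt{\log p}$. There are deterministic signals $f_0\in\mathcal F_s$ with*
$$s\le\exp\{C(1+\log p/T)\},\qquad \operatorname{Cov}(f_0(X),H)=0,$$
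*for which the following hold with probability tending to one.*

*(a) For any given $|\delta|\le1$, including $\delta=0$,*
$$\min_{0\le m\le p^{\alpha/2}/\nu}\|\hat f_m-f_0\|_n\ge\frac13 .$$

*(b) If Assumption 2 holds and $\delta=1$, then*
$$\inf_{m\ge0}\|\hat f_m-f_0\|_n\ge\frac1{20}.$$

The signal depends on $p,\nu,\eta$ and, in part (b), on $w$. Its sparsity is $p^{o(1)}$, and is bounded when $\nu$ is polynomially small.

**Theorem 3.2 (Recovery with larger steps).** *Suppose that Assumption 1 holds, that $s\le p^{\alpha/8}$, and that $\nu T^2\le c_1$, where $c_1>0$ is a small absolute constant. Let $\hat m$ be the first iteration with $\lambda^{(m)}\le p^{-\alpha/2}$. With probability tending to one, simultaneously for all $f_0\in\mathcal F_s$,*
$$\|\hat f_{\hat m}-f_0\|_n\le C\exp\Big(-c\,\frac{\log p}{T^2}\Big).$$

The two theorems immediately give the threshold.

**Corollary 3.3 (Critical learning rate).** *Fix $\eta\le\eta_0$, and take the Trim transform, $n\ge p^5$, $\delta=1$ and $s=\lfloor p^{1/40}\rfloor$. Let*
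$$\mathcal R=\sup_{f_0\in\mathcal F_s}\ \inf_{m\ge 0}\|\hat f_m-f_0\|_n .$$
*If $\nu$ is below a constant $\nu_0(\eta)>0$ and $\log(1/\nu)=o(\sqrt{\log p})$, then $\mathcal R\to0$ in probability. If $\log(1/\nu)\ge C\sqrt{\log p}$, then $\mathbb P(\mathcal R\ge1/20)\to1$.*

The loss itself contains enough information to recover these signals.

**Proposition 3.4 (Penalization succeeds).** *Suppose that Assumption 1 holds and that $f_0\in\mathcal F_s$ with $s\le p^{\alpha/8}$. Let $\tilde f$ minimize $\frac12\|W^{1/2}(Y-f)\|_n^2+p^{-\alpha/2}\|\beta\|_1$ over combinations $f$ of empirically standardized stumps of types 1 to 3 with coefficients $\|\beta\|_1\le4$. Then $\|\tilde f-f_0\|_n\le p^{-\alpha/4}$ with probability tending to one.*

**Discussion.** Apart from linearity, the example satisfies all three assumptions of Theorem 3.1 of NBS. Take $g_0=\delta\,\mathbb E[H\mid X]$, which is within $p^{-1/2}$ of $\delta H$ in $L^2$. Then $Y-f_0-g_0$ has conditional mean zero, and $f_0$ and $g_0$ have bounded norm. Asymptotically, $g_0$ lies along $u_1$ and $f_0$ is orthogonal to $u_1$. The first weight tends to zero and the others tend to one. When $\sigma=\delta=0$, the fit is a function of $X$, so part (a) bounds from below exactly the conditional bias that NBS consider.

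The error can be invisible in individual components. The proof exhibits an iteration at which every additive component is estimated with vanishing error, while $\hat f_m-f_0$ is close to $H$.

The mechanism can be described informally by comparing loss reduction per unit of $\ell_1$ path length, a viewpoint due to Hastie et al. (2007). A positive combination of the three types, with weights $z_1,z_2,z_3$ and averaged over many covariates, reproduces $H$. Suppose the current error is such a combination. Let $h_k$ be the largest gradient that the idiosyncratic noise produces on a stump of type $k$. Boosting has two options:

- It can retract all three types together. This reduces the bias and gains $\sum z_kh_k/\sum z_k$ per unit length.
- It can move one type onto unused covariates. This preserves the bias and gains $h_k/2$ per unit length.

Each $z_k$ is less than half of the total. The second option therefore wins whenever one $h_k$ dominates, and it multiplies that $h_k$ by about $e^{-T}$. The types can then take turns. Their schedules drift by a constant per cycle and collide after about $T$ cycles. Only about $\log p/T$ cycles are available before the confounder or the sampling error takes over. Equating the two numbers gives $T^2\asymp\log p$.

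## 4 Conclusion

Spectral separation and early stopping do not suffice for deconfounding with tree base learners. In the model studied here, the worst-case behavior of stump boosting changes when $\log(1/(\nu\eta))$ is of order $\sqrt{\log p}$. A general positive theory for trees must therefore use more than the separation conditions that suffice for OLS.

Our results are asymptotic, and the constants are not optimized. They do not cover deeper trees, Gaussian covariates, empirical-Bayes weights, or LAVA tuned so that the bulk weights stay away from one. In particular, they do not contradict the experiments of NBS.

## A Proofs for Section 3

Constants in this appendix are absolute unless stated otherwise, and $p$ is sufficiently large.

### A.1 The boosting recursion

Let $\sigma_k^2$ be the variance of $\mathbf 1\{Z+B_j\ge k\}$, and let $\psi_k=\mathbb E[\phi_{kj}\mid Z]$. Then
$$\phi_{kj}=\psi_k+\mathbf 1\{Z=k-1\}E_j/\sigma_k .$$
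The second terms are orthogonal to each other and to all functions of $Z$. Their variances are $b_k=\eta(1-\eta)/(4\sigma_k^2)$.

Define $z\in\mathbb R^3$ by $\sum_{k\le3}z_k\psi_k=H$. Let $A$ be the covariance matrix of $(\psi_1,\psi_2,\psi_3)$ after linear regression on $H$. Its kernel is $\mathbb Rz$. Direct calculation shows that, as $\eta\to0$,
$$z\to\Big(\tfrac{\sqrt3}4,\tfrac12,\tfrac{\sqrt3}4\Big),\qquad \frac{(b_1,b_2,b_3)}\eta\to\Big(\tfrac43,1,\tfrac43\Big),\qquad (z_kA_{kl}z_l)\to\frac1{40}\begin{pmatrix}3&-1&-2\\-1&2&-1\\-2&-1&3\end{pmatrix}.\tag{1}$$
Numerical bounds below follow from (1) by taking $\eta_0$ small.

Let $\hat\phi_{kj}$ be the empirically standardized stumps, and let $H_c$ be the centered vector of confounders. Since $W\mathbf 1=\mathbf 1$, the sample mean of $\hat f_m$ is $(1-(1-\nu)^m)\bar Y$. Write the centered part of $\hat f_m-f_0$ as $\sum a_{kj}\hat\phi_{kj}$, and put
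$$L(a)=\tfrac12\Big\|W^{1/2}\Big(\sum a_{kj}\hat\phi_{kj}-\delta H_c-e\Big)\Big\|_n^2,\qquad g=\nabla L,\qquad\lambda=\|g\|_\infty=\lambda^{(m)}.$$
A boosting step selects a coordinate with $|g_{kj}|=\lambda$ and subtracts $\nu g_{kj}$ from $a_{kj}$. Its *length* is $\nu\lambda$. Since $W\preceq I_n$, the step lowers $L$ by at least $\nu\lambda^2/2$.

For $k\le3$, define
$$x_k=\sum_ja_{kj},\qquad \xi_k=x_k/z_k,\qquad \xi_*=\operatorname{median}(\xi_1,\xi_2,\xi_3),\qquad\mu=Ax,$$
and put
$$D=\|x-\xi_*z\|_1,\qquad V=\|a\|_1+D .$$
Each $z_k$ is smaller than the sum of the other two. Hence $D=\min_t\|x-tz\|_1$, and $D\asymp\|\mu\|_\infty$. The function $\sum x_k\psi_k$ is within $D$ of $\xi_*H$ in $L^2$, so $\xi_*$ measures the bias along the confounder.

**Lemma A.1 (Uniform approximation).** *With probability tending to one, the following hold for all $a$ supported on types 1 to 3 with $\|a\|_1\le10$, and all $|t|\le10$:*
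$$g_{kj}=\mu_k+b_ka_{kj}+r_{kj},\qquad |r_{kj}|\le\varepsilon,\qquad|r_{kj}-r_{kj'}|\le\varepsilon'\qquad(k\le3),\tag{2}$$
$$|g_{4j}|\le C\sqrt\eta\,D+\varepsilon,$$
$$\Big\|\sum a_{kj}\hat\phi_{kj}-tH_c\Big\|_n^2=\operatorname{Var}\Big(\sum x_k\psi_k-tH\Big)+\sum b_ka_{kj}^2+o(\varepsilon).\tag{3}$$
*Moreover, uniformly over $\mathcal F_s$, the initial coefficients are $a_{kj}=-\beta_{kj}(1+o(\varepsilon))$, and the sample mean of $\hat f_m-f_0$ is $o(\varepsilon)$ for all $m$.*

*Under Assumption 1, one can take $\varepsilon=C'p^{-\alpha}$ and $\varepsilon'=2\varepsilon$. Under Assumption 2, one can take $\varepsilon=C'w$ and $\varepsilon'=o(w)$. Here $C'$ depends only on $\sigma$ and $\gamma$, and $\varepsilon\ge1/p$.*

The lemma is proved in Appendix B. From now on we fix a sample on which it holds.

### A.2 The median rule

Call $b_k|a_{kj}|$ the *height* of a coordinate, and let $h$ be the largest height. We regard $a_{kj}$ as a pile of *mass*, namely the interval $0<v\le|a_{kj}|$ with Lebesgue measure. The point $v$ has height $b_kv$, type $k$, and the sign of $a_{kj}$. A step removes mass from the top of a pile, or adds mass, or does both if it crosses zero.

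Averaging (2) over $j$ gives the first of the following bounds, and the others follow from Lemma A.1:
$$\|\mu\|_\infty\le\lambda+2\varepsilon,\qquad h\le2\lambda+3\varepsilon,\qquad\lambda\le CD+h+\varepsilon.\tag{4}$$
If a step raises $a_{kj}$, then $g_{kj}$ is minimal. Hence
$$b_ka_{kj}\le\min_{j'}b_ka_{kj'}+\varepsilon'\le b_k|x_k|/p+\varepsilon'\le3\varepsilon.\tag{5}$$
The symmetric statement holds for a step that lowers $a_{kj}$.

Let $m_*$ be the first time at which $\lambda<K\varepsilon$. It is finite because $L\ge0$. Call a step *low* if the selected coordinate has height at most $\theta\lambda$, and *high* otherwise. Call a state *balanced* if $D\le C_1h$. We choose the constants in this order: $\theta$ small, $C_1\ge21$ large, $K$ large, and $\eta_0$ small.

**Lemma A.2 (Median rule).** *For $f_0\in\mathcal F_s$, no step before $m_*$ selects type 4, and each such step has the following properties.*

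1. *In a low step of type $k$, $\xi_k$ lies strictly outside the interval spanned by the other two $\xi$'s. It moves toward that interval without reaching it. Thus $\xi_*$ is unchanged and $D$ falls by $\nu\lambda$.*
2. *A high step only removes mass, at heights above $\theta\lambda/2$.*
3. *$V$ does not increase, and the change in $\xi_*$ is at most $C$ times the decrease in $V$. In particular, $V\le7$.*
4. *In a balanced state, $h/3\le\lambda\le Ch$, the step does not increase $h$, and the next state is balanced. In an unbalanced state, the step is low and $\lambda\asymp D$.*

*Proof.* Initially $V\le2\|a\|_1\le7$. We argue by induction, so Lemma A.1 applies. By (4), $|g_{4j}|\le C\sqrt\eta\,\lambda+\varepsilon<\lambda$, which excludes type 4.

*Part 1.* Suppose $g_{kj}=\lambda$; the other sign is symmetric. Then $\mu_k\ge(1-2\theta)\lambda$, $\|\mu\|_\infty\le(1+\theta)\lambda$ and $z^\top\mu=0$. Consider the limiting case $\eta=\theta=0$. By (1), up to a common additive constant,
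$$\xi=(2\sqrt3\,\mu_1,\ 8\mu_2,\ 2\sqrt3\,\mu_3).$$
If $k=2$, the constraints give $\mu_1,\mu_3\le0$. If $k=1$, they give $\mu_2\le0$ and $\mu_3\le(2/\sqrt3-1)\lambda$. The case $k=3$ is symmetric. In every case,
$$\min_{l\ne k}z_k(\xi_k-\xi_l)\ge(3-\sqrt3)\lambda .$$
Since $3-\sqrt3>1$, continuity shows that the left side exceeds $\lambda\ge\nu\lambda$ for small $\theta$ and $\eta_0$.

*Part 2.* By (5), a high step is directed toward zero. It changes the height by $b_k\nu\lambda\le\theta\lambda/2$.

*Part 3.* A low step lowers $D$ by $\nu\lambda$ and raises $\|a\|_1$ by at most that amount. A high step lowers $\|a\|_1$ by $\nu\lambda$. As a function of $x_k$, $D$ is 1-Lipschitz. The median moves only while $\xi_k$ lies between the other two values $\xi_l,\xi_{l'}$, and there the slope of $D$ has modulus $|z_l-z_{l'}|/z_k\le1/2$. So $V$ falls by at least $z_k/2$ times the change in $\xi_*$.

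*Part 4.* By (4), there is a constant $C_2$ such that $D\ge C_2h$ implies $\lambda\asymp D$ and $h\le\theta\lambda$. The step is then low. It lowers $D$ by $\nu\lambda$ and $h$ by at most $2\eta\nu\lambda$, so it preserves balance if $2\eta C_1\le1$.

If $D<C_2h$, then $\lambda\le C_3h$. After the step, $D$ is at most $(C_2+C_3)h$ and the largest height is at least $h/2$. It suffices to take $C_1\ge2(C_2+C_3)$.

In a balanced state, (4) gives $h/3\le\lambda\le Ch$. By (5), added mass has height at most $3\varepsilon+2\eta\nu\lambda\le h$. ∎

### A.3 Proof of Theorem 3.1

For parts (a) and (b) we use the first and second choice of $(\varepsilon,\varepsilon')$ in Lemma A.1, respectively. Steps 1 to 4 apply to both.

**Step 1: the signal.** Put
$$\Delta=C_0(1+\log p/T),\qquad\Lambda=T-C_4 .$$
The absolute constant $C_4$ is fixed in Step 3, and $C_0$ is large, depending on $\sigma$ and $\gamma$. The hypothesis on $T$ ensures that $\Lambda\ge30\Delta$.

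The *depth* of a height $u$ is $\log(1/u)$. For $t_0\in\{0,10\Delta\}$, define the *lane* of type $k$ as the set of depths
$$J_k=[y_k,y_k+\Delta)+\Lambda\mathbb Z,\qquad y_k=\log(1/\eta)+t_0+2k\Delta .$$
Different lanes are at least $\Delta$ apart. For part (a), either value of $t_0$ will do. For part (b), choose it so that
$$\text{no height in }[we^{-\Delta},3K\varepsilon]\text{ has its depth in a lane.}\tag{6}$$
This is possible because these depths form an interval of length at most $2\Delta$. Modulo $\Lambda$, the two choices of $t_0$ place the lanes in two arcs that are at least $5\Delta$ apart.

Take disjoint sets $S_1,S_2,S_3\subset\{2,\dots,p\}$ with $|S_k|=\lceil\eta e^{y_k}\rceil$, and let
$$f_0=\frac{\operatorname{Var}H}{\operatorname{Cov}(\psi_2,H)}\,\phi_{21}-\sum_{k\le3}\frac{z_k}{|S_k|}\sum_{j\in S_k}\phi_{kj}.$$
Since $\sum z_k\psi_k=H$, this signal is uncorrelated with $H$. The first coefficient is close to $5/4$, so $f_0\in\mathcal F_s$ with $s\le e^{17\Delta}$.

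The initial heights on $S_k$ lie in $[e^{-y_k}/3,e^{-y_k}]$. Let $h_0$ be the largest initial height on $S_1\cup S_2\cup S_3$. Then $h_0\le\eta e^{-2\Delta}$ and $\eta h_0=p^{-o(1)}$, so $\varepsilon=o(\eta h_0)$.

**Step 2: the initial phase.** Suppose that only $a_{21}=-t$ has changed so far, and that $t\ge20h_0$. Then $x=z-(0,t,0)+O(\varepsilon)$, and
$$|g_{21}|=(A_{22}+b_2)t+O(\varepsilon),\qquad A_{22}\in[0.19,0.21].$$
The other gradients of type 2 have modulus at most $A_{22}t+O(\varepsilon)$. Those of types 1 and 3 have modulus at most $0.12t+h_0+O(\varepsilon)$. So $a_{21}$ is selected again, and $t$ is multiplied by a factor in $[1/2,1-\nu/6]$.

We therefore reach a time $m_0<m_*$ with $0<t<20h_0$. At this time,
$$h=h_0,\qquad D\le21h_0,\qquad\xi_*=1+O(\varepsilon),\qquad V\le\|z\|_1+42h_0\le1.37 .$$
Up to time $m_0$, the error is at least $1/3$. This follows from (3), because $\min_t\operatorname{Var}(H-t\psi_2)\to1/4$ as $\eta\to0$.

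The state is balanced from $m_0$ to $m_*$. Since $|\xi_*|\|z\|_1\le V$, we have $|x_k|\le z_k+Ch_0$ throughout this period. By (1) and (5), any step directed away from zero starts at height at most
$$\varepsilon_{\rm f}:=0.58\,\eta/p+\varepsilon'\le3\varepsilon .$$

**Step 3: a periodic potential.** Let $\operatorname{lag}_k(u)\in[0,\Lambda)$ be $\log(1/u)-y_k$ modulo $\Lambda$. Put
$$\omega_k(u)=\min\{1,e^{(\operatorname{lag}_k(u)-\Delta)/2}\}.$$
This weight equals one outside the lane of type $k$. It satisfies
$$\omega_k(e^{-\Lambda}u)=\omega_k(u),\qquad\omega_k(tu)\le t^{-1/2}\omega_k(u)\quad(0<t\le1).\tag{7}$$
Define
$$\Phi=\sum_{k,j}\int_0^{|a_{kj}|}\omega_k(b_kv)\,\mathbf 1\{b_kv>1.01\varepsilon_{\rm f}\}\,dv .$$
Apply (7) with $u=e^{-y_k}$ on $S_k$, and use $|a_{21}|\le20h_0$. This gives $\Phi\le Ce^{-\Delta/2}$ at time $m_0$.

Let *block* $i$ consist of the steps in $[m_0,m_*)$ taken when $e^{-i-1}<h\le e^{-i}$. These steps are consecutive, because $h$ does not increase. High steps in the block remove mass at heights in
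$$\mathcal H_i=[c_0e^{-i},e^{-i}],\qquad c_0=\theta/20 .$$
For a nonempty block, $c_0e^{-i}\ge2\varepsilon_{\rm f}$, since $K$ is large. Write $\underline\omega_k=\inf_{\mathcal H_i}\omega_k$. A high step of type $k$ lowers $\Phi$ by at least $\underline\omega_k\nu\lambda$.

We claim that a low step of type $k$ raises $\Phi$ by at most $C\underline\omega_k\nu\lambda$. If $b_k\nu\lambda\le\varepsilon_{\rm f}/100$, it does not raise $\Phi$ at all. Otherwise, it adds mass only at heights up to
$$u=101b_k\nu\lambda\asymp e^{-T-i}.$$
Choose $C_4$ so that $u\le e^{-\Lambda}c_0e^{-i}$. For any $v_0\in\mathcal H_i$, (7) bounds the increase by
$$\frac{\omega_k(v_0)}{b_k}\int_0^u\Big(\frac{e^{-\Lambda}v_0}v\Big)^{1/2}dv=\frac{2u}{b_k}\Big(\frac{e^{-\Lambda}v_0}u\Big)^{1/2}\omega_k(v_0)\le C\nu\lambda\,\omega_k(v_0).$$
Taking the infimum over $v_0$ proves the claim.

**Step 4: the bias persists.** Fix a block. Let $R_k$ and $I_k$ be the total lengths of its high and low steps of type $k$, and put $\Omega_i=\sum_k\underline\omega_kR_k$.

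The depths of $\mathcal H_i$ meet at most one lane. So two types $l,l'$ have $\underline\omega_l=\underline\omega_{l'}=1$. By Lemma A.2(1), every low step lowers $D$ by its length. A low step of type $l$ or $l'$ also lowers $|\xi_l-\xi_{l'}|$ by at least its length. Both quantities start the block below $Ce^{-i}$, and steps of the third type do not change the second one. Therefore
$$\sum_kI_k\le\sum_kR_k+Ce^{-i},\qquad I_l+I_{l'}\le C(R_l+R_{l'}+e^{-i}).$$
Together these give $\sum_k\underline\omega_kI_k\le C(\Omega_i+e^{-i})$. Moreover, $\xi_*$ always lies between $\xi_l$ and $\xi_{l'}$. Hence, at any time in the block, both the increase of $\Phi$ and the displacement of $\xi_*$ since its start are at most $C(\Omega_i+e^{-i})$.

Group the blocks into *rounds* of $\lfloor T/2\rfloor$ consecutive indices. Mass added in a round that starts at index $i_0$ has height at most $\varepsilon_{\rm f}+Ce^{-T-i_0}$. This is below $\mathcal H_i$ for every nonempty block of the round. High steps thus remove only mass that was present when the round began. It follows that the sum of $\Omega_i$ over a round is at most the value of $\Phi$ at its start.

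Since $\sum_ie^{-i}\le Ch_0$, each round multiplies $\Phi+|\xi_*-1|+h_0$ by at most an absolute constant. There are at most $C(1+\log p/T)$ rounds, because $\varepsilon\ge1/p$. For large $C_0$, we conclude that
$$\Phi+|\xi_*-1|\le e^{-\Delta/4}\qquad(m_0\le m\le m_*).\tag{8}$$
Now $\operatorname{Var}H=5/4$ and $D\le Ch_0$. By (3), the error is at least $1$ throughout this period. At time $m_*$, (4) also gives $h\le3K\varepsilon$, so every individual coefficient error is $O(\varepsilon/\eta)=o(1)$.

**Step 5: proof of (a).** Let $P$ be the total length of the $M$ steps that follow $m_*$, and let $\Delta_L$ be the decrease of $L$ over these steps. The Cauchy–Schwarz inequality gives $P^2\le2M\nu\Delta_L$. Convexity gives $\Delta_L\le K\varepsilon P$. Hence $P\le2KM\nu\varepsilon$, which tends to zero for $M\le p^{\alpha/2}/\nu$. The centered fit moves by at most $P$ in $\|\cdot\|_n$. This proves (a).

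**Step 6: proof of (b).** We show that the loss at $m_*$ is already too small for any later iterate to be close to $f_0$. At time $m_*$, write
$$\sum b_ka_{kj}^2=\sum\int_0^{|a_{kj}|}2b_kv\,dv$$
and split the mass into three parts.

- Heights up to $1.01\varepsilon_{\rm f}$ contribute at most $1.01\varepsilon_{\rm f}\|a\|_1\le0.803\,\eta/p+o(w)$.
- Larger heights outside their own lane contribute at most $6K\varepsilon\Phi\le6KC'we^{-\Delta/4}$.
- Heights inside their own lane are below $we^{-\Delta}$ by (6). They contribute at most $3we^{-\Delta}$.

Assumption 2 gives $\eta(1-\eta)/p\le5w/4$. For small $\eta_0$ and large $C_0$, the total is therefore at most $0.81\cdot5w/4$.

Put $Q_m=\|W^{1/2}(\sum a_{kj}\hat\phi_{kj}-H_c)\|_n$. Appendix B shows that $\|W^{1/2}H_c\|_n\le C\sqrt w$. Apply (3) with $t=\xi_*$, and use (8) and $D=O(w)$. This gives
$$Q_{m_*}\le0.91\sqrt{5w/4}.$$

Let $\Pi$ be the projector onto the span of all $\hat\phi_{kj}$. This span contains the centered columns of $X$, so it is invariant under $W$. Replacing $e$ by $\Pi e$ therefore changes $L$ only by a constant. Also $\|\Pi e\|_n^2=O_p(p/n)=o_p(w)$. Since $L$ never increases, with probability tending to one we have, for all $m\ge m_*$,
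$$Q_m\le Q_{m_*}+2\|\Pi e\|_n\le0.92\sqrt{5w/4}.$$

Finally, let $u=\sqrt n\,u_1$. Then $Q_m\ge\sqrt{w_1}\,|\langle u,\sum a_{kj}\hat\phi_{kj}-H_c\rangle_n|$, and $|\langle u,H_c\rangle_n|\to\sqrt5/2$. It follows that, for all $m\ge m_*$,
$$\|\hat f_m-f_0\|_n\ge0.08\,\frac{\sqrt5}2-o(1)>\frac1{20}.\qquad∎$$

### A.4 Proof of Theorem 3.2

We have $\hat m\le m_*$, and the error is at most $V+\varepsilon$. Since $V\le7$, we may assume $T^2\le\log p$. Then $1/(\nu\eta)=p^{o(1)}$. Note also that $T\ge\log(1/\eta_0)$ is large.

Let $m(t)$ be the first time at which $\lambda\le t$. Consider the steps from $m(2t)$ to $m(t)$, and let $V$ be evaluated at $m(2t)$. By convexity, these steps lower $L$ by at most $4tV$. Each of them has $\lambda>t$. Hence
$$\text{their total length is at most }8V,\text{ and their number is at most }8V/(\nu t).\tag{9}$$

Put $t_i=p^{-\alpha/4}e^{-200iT^2}$. Suppose first that no state before $m(t_0)$ is balanced. By Lemma A.2, each of these steps multiplies $D$ by at most $1-c\nu$, so $m(t_0)\le C\log p/\nu$. By (4), at time $m(t_0)$,
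$$V\le C(s+\log p/\nu)\,t_0/\eta\le p^{-\alpha/9},$$
and the theorem follows. We may therefore assume that all states from $m(t_0)$ to $\hat m$ are balanced.

We claim that, for a small absolute constant $\varrho>0$,
$$V\le U_i:=7(1-\varrho)^i\quad\text{at time }m(t_i),\text{ whenever }t_i\ge p^{-\alpha/2}.$$
The theorem follows by taking $i=\lfloor\alpha\log p/(800T^2)\rfloor$.

Suppose that the claim holds up to $i$ and fails at $i+1$. Write $U=U_i$ and $t=t_i$, and call the steps from $m(t_i)$ to $m(t_{i+1})$ the *epoch*. During the epoch, $(1-\varrho)U<V\le U$. We derive a contradiction. Fix a small absolute constant $\zeta>0$, to be chosen before $\varrho$ and $c_1$. Call a quantity *negligible* if it is at most
$$C_\zeta\,(\varrho+\nu T^2+o(1))\,U .$$
In particular, $t\le p^{-\alpha/4}U$ is negligible.

By (9), the total length of the epoch is $P\le CT^2U$. The induction hypothesis gives $V\le2(3/2)^jU$ at time $m(2^jt)$. Summing (9) over dyadic scales shows that at most $CU/(\nu t)$ coefficients are nonzero at the start of the epoch. Since $\lambda\asymp h$ and $h$ does not increase, the same summation gives the bound $CU/(\nu h)$ during the epoch. Consequently,
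$$\text{the mass at heights below }v\text{ is at most }CUe^Tv/h,\tag{10}$$
where $h$ can be replaced by $t$ at the start. Thus all but $Ce^{-T}U$ of the initial mass has height in $[te^{-2T},3t]$. At the end of the epoch, $h\le3te^{-200T^2}$.

**Step 1: most steps are good.** Call a step *good* if $\lambda\le(\frac12+\zeta)h$ and one of the following holds:

- it is high and starts at height at least $(1-\zeta)h$;
- it is low and removes at most $\zeta\nu\lambda$ of mass.

We show that the other steps have negligible total length.

A low step lowers $V$ by twice the mass that it removes. So the mass removed by low steps is negligible. The same is true of the total length of low steps that remove more than $\zeta\nu\lambda$.

For each step, let $q$ be the height of the selected coordinate if the step is directed toward zero, and minus that height otherwise. Put $\mathcal E=x^\top Ax/2\le Ch^2$. By (2), step $m$ satisfies
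$$(\lambda-q)\nu\lambda\le\mathcal E_m-\mathcal E_{m+1}+(\nu\lambda+\varepsilon)\nu\lambda .$$
Divide by $h$ and sum over the epoch. Since $h$ does not increase, summation by parts bounds the contribution of $\mathcal E$ by $Ct$. The last term contributes at most $C(\nu+p^{-\alpha/3})P$. So $\sum\nu\lambda(\lambda-q)/h$ has a negligible upper bound.

Let $R$ and $I$ be the total lengths of high and low steps. Then
$$\sum\nu\lambda\Big(\frac\lambda h-\frac12\Big)+\sum_{\rm high}\nu\lambda\Big(1-\frac qh\Big)=\sum\nu\lambda\frac{\lambda-q}h+\frac{R-I}2+\sum_{\rm low}\nu\lambda\frac qh .$$
The difference $R-I$ is at most the decrease of $\|a\|_1$, hence at most $\varrho U+Ct$. In the last sum, $q\le h$ always, and $q\le C\nu h$ outside steps of negligible total length. Thus the right side has a negligible upper bound. On the left, $1-q/h\ge0$, and $\lambda/h-1/2\ge-2\varepsilon/h$ by (4). The assertion follows from Markov's inequality.

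**Step 2: mass is nearly conserved.** Let $M_k^+$ and $M_k^-$ be the positive and negative mass of type $k$. Put
$$V_k=M_k^++M_k^-+|x_k-\xi_*z_k|,$$
so that $V=\sum V_k$. By Lemma A.2, a step raises $V_k$ by at most $z_k$ times the change in $\xi_*$. The total variation of $\xi_*$ over the epoch is at most $C\varrho U$. As $V$ falls by at most $\varrho U$, each $V_k$ also has total variation at most $C\varrho U$. Finally, $M_k^\pm$ is within $D\le Ch$ of $(V_k\pm\xi_*z_k)/2$. So $M_k^\pm$ stays within a negligible distance of its initial value.

Divide the epoch into blocks $\mathcal B$ according to the value of $\lfloor\zeta^{-1}\log(1/h)\rfloor$. The values of $D$ at the block boundaries sum to at most $Ct/\zeta$. For a given type and sign, let $R_{\mathcal B}$ be the mass removed by good high steps in $\mathcal B$, and let $I_{\mathcal B}$ be the mass added by good low steps. The preceding paragraph and Step 1 show that
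$$\sum_{\mathcal B}|R_{\mathcal B}-I_{\mathcal B}|\text{ is negligible.}\tag{11}$$

**Step 3: types 1 and 2 carry mass of the same sign.** Suppose that some type starts with both $M_k^+\ge U/20$ and $M_k^-\ge U/20$. Then $M_k^-\ge U/30$ throughout the epoch.

If a good low step added positive mass of this type, (5) would bound all its negative heights by $\zeta b_k\nu\lambda+2\varepsilon$. By (10), this would give $M_k^-\le C(\zeta+o(1))U<U/30$. Hence $I_{\mathcal B}=0$ for the positive mass of this type in every block. But all except $Ce^{-T}U$ of its initial positive mass is removed during the epoch. This contradicts (11).

So $\min(M_k^+,M_k^-)<U/20$ for each $k$ at the start. Since $\|a\|_1\ge U/2$, we get $\|x\|_1\ge U/5$. As $D=o(U)$, the numbers $x_1$ and $x_2$ have the same sign and modulus at least $U/20$. By symmetry, assume $M_1^+,M_2^+\ge U/20$.

**Step 4: an exclusion rule.** Two points of positive mass, one of type 1 and one of type 2, whose depths differ by at most $1/4$, cannot both be removed by good high steps.

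To see this, consider the earlier of the two removals. The other point has height at least $e^{-1/4}(1-2\zeta)h\ge0.75h$. It is already present, because mass added later has height at most $3\varepsilon+C\nu\eta h$.

Let $h_k^+$ be the largest height of positive mass of type $k$, or zero if there is none. Then $\sum z_kh_k^+\ge0.79h$. On the other hand, (2) and (4) give $\mu_k+h_k^+\le\lambda+2\varepsilon$. Since $z^\top\mu=0$,
$$\sum_kz_kh_k^+\le\|z\|_1(\lambda+2\varepsilon)\le0.7h ,$$
which is a contradiction.

**Step 5: two particles must collide.** We now introduce auxiliary randomness, keeping the boosting path fixed. For $k=1,2$, independently, place a particle uniformly on the initial positive mass of type $k$.

When its point is removed by a good high step in block $\mathcal B$, the particle is transferred with probability $\min(1,I_{\mathcal B}/R_{\mathcal B})$. For the transfer, choose a good low step in $\mathcal B$ with probability proportional to the positive mass of type $k$ that it adds. If this step fills the heights $(u_0,u_1]$, draw a height uniformly from $(0,u_1]$, and place the particle there provided that it exceeds $u_0$. In every other case, removal kills the particle.

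Mass added in a block cannot be removed by a high step in the same block. By induction over blocks, the probability of visiting any measurable portion of mass is at most $20/U$ times its measure. Also $u_0\le3\varepsilon$, so $u_0/u_1\le p^{-\alpha/3}$. By Step 1 and (11),
$$\mathbb P(\text{a particle is killed during the epoch})\le C_\zeta(\varrho+\nu T^2+o(1)).\tag{12}$$

In a transfer, the old height is $(1+O(\zeta))h$, and $u_1=(1+O(\zeta))b_k\nu h/2$. Thus the successive depths $Y^{(k)}_0,Y^{(k)}_1,\dots$ of particle $k$ have increments
$$T_k+O(\zeta)+\text{Exp}(1),\qquad T_k=\log\frac2{\nu b_k}=T+O(1).$$
The exponential variable is independent of the past and of the $O(\zeta)$ term. After the last actual position of the particle, continue the sequence with increments of the same form.

Put $G_r=Y^{(2)}_r-Y^{(1)}_{r+3}$. By the bound on the initial heights, $-6T\le G_0\le-1$ with probability at least $0.99$. By (1), $T_2-T_1$ is close to $\log(4/3)$. So each increment of $G$ is a drift in $[1/8,1/2]$ plus a standard Laplace variable $\mathcal L$ that is independent of the drift and of the past. Given such a value of $G_0$, Chebyshev's inequality shows that $G$ reaches $[-1/4,\infty)$ within $100T$ steps with probability at least $0.99$.

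For every $u\ge-1/2$,
$$\mathbb P(\mathcal L\le u+\tfrac12\mid\mathcal L\ge u)\ge\tfrac14 .$$
Hence, at its first passage, $G$ lands in $[-1/4,1/4]$ with conditional probability at least $1/4$. Moreover, with probability at least $0.99$, all depths with index up to $100T+3$ are at most $\log(1/t)+150T^2$. Points at such depths are removed before the epoch ends.

Altogether, with probability at least $1/5$, the two sequences contain depths in this range that differ by at most $1/4$. By Step 4, a particle is then killed. For small $\varrho$ and $c_1$, this contradicts (12). ∎

### A.5 Proof of Proposition 3.4

This is the standard lasso argument (Bickel et al., 2009). Let $a$ be the coefficient error, $S$ the support of $f_0$, and $\tau=p^{-\alpha/2}\ge2\varepsilon$. Since $\|a\|_1\le8$, integrating (2) gives
$$L(a)-L(0)\ge\tfrac12\sum b_ka_{kj}^2-\varepsilon\|a\|_1 .$$
The true coefficient vector is feasible. Comparing objective values yields
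$$\tfrac12\sum b_ka_{kj}^2+\tfrac\tau2\|a\|_1\le2\tau\|a_S\|_1\le\tfrac12\sum b_ka_{kj}^2+C\tau^2s/\eta .$$
The error is therefore at most $\|a\|_1+\varepsilon\le C\tau s/\eta+\varepsilon\le p^{-\alpha/4}$. ∎

## B Factor-model verification of the assumptions

Let $\bar X=p^{-1}\sum_jX_j$. The variables $\phi_{kj}$ are bounded by $C\eta^{-1/2}$, and $H,X_j,\bar X$ are bounded by $C$. Apply Hoeffding's inequality, Gaussian tail bounds and a union bound. With probability tending to one, the empirical means and covariances of these variables, the empirical mean of $e$, and their empirical covariances with $e$ are all within
$$\rho_n=C_\sigma\,\eta^{-2}\sqrt{\log p/n}$$
of the population values. Here $\rho_n=o(p^{-\alpha})$ if $n\ge p^{4\alpha}$, and $\rho_n\le p^{-5/2+o(1)}$ if $n\ge p^5$.

### B.1 Verification of Assumption 1

We use two standard bounds (Vershynin, 2018, Theorems 4.4.5 and 4.6.1). Consider an $N\times M$ matrix with independent centered entries of sub-Gaussian norm at most $\kappa$, where $N\ge M\to\infty$. With probability tending to one, its operator norm is at most $C\kappa\sqrt N$. If the entries have unit variance, then with probability tending to one all its singular values lie within $C\kappa^2\sqrt M$ of $\sqrt N$.

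The first bound gives $d_1\asymp\sqrt{np}$ and $d_2\le\|E\|_2\le C\sqrt{n+p}$. Hence
$$\|(I_n-P_H)u_1\|_2\le\|E\|_2/d_1\le C\min(n,p)^{-1/2}=o(p^{-\alpha}).$$
This settles principal component adjustment. For LAVA with $n\lambda_2=\sqrt{np(n+p)}$, both $w_1$ and $\max_{i\ge2}(1-w_i)$ are $O(\min(n,p)^{-1/2})$.

For Trim, $w_1\le d_2^2/d_1^2$. The centered design differs from $E$ by a matrix of rank at most two. So $d_{\rm med}$ is at least the smallest singular value of $E$. If $p\ge n^2$ or $n\ge p^2$, the second bound gives $\max_{i\ge2}(1-w_i)\le p^{-1/4+o(1)}$.

### B.2 Verification of Assumption 2

The population covariance of $X$ is $\frac54\mathbf 1\mathbf 1^\top+\eta(1-\eta)I_p$. The sample covariance differs from it by at most $p\rho_n$ in operator norm. For $n\ge p^5$, Weyl's inequality gives
$$d_1^2/n=\tfrac54p\,(1+o(1)),\qquad d_i^2/n=\eta(1-\eta)(1+o(1/p))\quad(i\ge2).$$
Assumption 2 therefore holds for Trim with fixed $\eta$ and $w=\frac45\eta(1-\eta)/p$. It holds for LAVA with $\lambda_2=p^{2/3}$ and $w=\frac45p^{-1/3}$.

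The eigengap is $5p/4$, so the leading right singular vector is within $C\rho_n$ of $\pm\mathbf 1/\sqrt p$. Hence $\|u_1u_1^\top-P_{\bar X}\|_2\le C\rho_n$. Any transformation satisfying Assumption 2 thus obeys
$$\|W-I_n+(1-w)P_{\bar X}\|_2=o_p(w).\tag{13}$$
We have $\operatorname{Var}(\bar X-H)=\eta(1-\eta)/p\le\min(1/p,5w/4)$. So (13) implies Assumption 1 with $\alpha=1/5$. It also implies $\|W^{1/2}H_c\|_n\le C\sqrt w$.

### B.3 Proof of Lemma A.1

Equation (3) and the statements about initial coefficients and sample means follow directly from the covariance estimates.

Under Assumption 1, replacing $W$ by $I_n-P_H$ changes each gradient by $O(p^{-\alpha})$, since the residual has bounded norm. Replacing empirical covariances by population covariances costs $O(\rho_n)$. For $k\le3$, the resulting expression is $\mu_k+b_ka_{kj}$. For $k=4$, it is the covariance of $\psi_4$ with the residual of $\sum_{l\le3}(x_l-\xi_*z_l)\psi_l$ after regression on $H$. This has modulus at most $C\sqrt\eta\,D$, because $\operatorname{Var}\psi_4\le C\eta$.

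Under Assumption 2, put $F=\sum a_{kj}\phi_{kj}-\delta H$. By (13), uniformly in $a$, $k$ and $j$,
$$g_{kj}=\operatorname{Cov}(\phi_{kj},F)-(1-w)\frac{\operatorname{Cov}(\phi_{kj},\bar X)\operatorname{Cov}(\bar X,F)}{\operatorname{Var}\bar X}+o_p(w).$$
The explicit terms depend on $j$ only through $b_ka_{kj}$. This gives $\varepsilon'=o(w)$. Replacing $\bar X$ by $H$ and $w$ by zero changes these terms by $O(w+1/p)=O((1+1/\gamma)w)$, and returns the population expressions of the previous paragraph. ∎
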